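# THE WORST-CASE COVERAGE OF STUDENT'S INTERVAL FOR A FINITE POPULATION

Claude

*Autonomous unpublished manuscript*

Student's interval $\overline X\pm cs/\sqrt N$, based on $N$ observations drawn without replacement from a population of size $n$, is shown to have minimal coverage probability over all populations exactly $N/n$, once $c$ passes a threshold. No bounded confidence set does better. For $3\le N\le (n+1)/2$ it suffices that $c^2\ge 2(N-1)/(N-2)$, and the usual 95% interval qualifies whenever $N/n\le 0.45$. The threshold equals $1$ if $N/n$ is below a small absolute constant. For a limiting sampling fraction $1-q\in[3/4,1)$ it is determined to within $8q$.

*AMS 2020 subject classifications.* Primary 62D05, 60E15; secondary 05D05, 62G15.

*Key words and phrases.* Student statistic, finite population, confidence coefficient, self-normalized sum, Manickam–Miklós–Singhi problem.

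## 1. Introduction and results

Let $x_1,\dots,x_n$ be real numbers with mean $\mu$, and let $X_1,\dots,X_N$, $2\le N<n$, be a simple random sample drawn from them without replacement. Write

$$\overline X=\frac1N\sum_{i=1}^N X_i,\qquad s^2=\frac1{N-1}\sum_{i=1}^N(X_i-\overline X)^2,\qquad p=\frac Nn,\qquad q=1-p .$$

Student's interval for $\mu$ is $\overline X\pm cs/\sqrt N$, where $c$ is usually a quantile multiplied by $\sqrt q$. By the Berry–Esseen bound of Bloznelis (1999), its coverage probability differs from the normal approximation by at most a constant times $\mathbf E|X_1-\mu|^3/(\sigma^3\sqrt{Nq})$, where $\sigma^2=\operatorname{Var}X_1$. A few outlying values make this bound trivial, although an example in the same paper shows that they need not spoil the approximation. We ask what can be guaranteed for every population. That is, we look for the confidence coefficient

$$\Gamma(c)=\inf_{x_1,\dots,x_n}\mathbf P\bigl\{|\overline X-\mu|\le cs/\sqrt N\bigr\},\qquad c>0 .$$

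There is a simple upper bound. Fix $x_2,\dots,x_n$ and let $x_1\to\infty$. The samples that omit the first unit produce finitely many bounded intervals, and $\mu$ eventually leaves all of them. Hence

$$\Gamma(c)\le p. \tag{1.1}$$

The same argument applies to every nonrandomized rule that assigns a bounded set to each sample. We show that Student's interval attains this universal bound.

**THEOREM 1.1.** *Assume that $3\le N\le (n+1)/2$ and $c^2\ge 2(N-1)/(N-2)$. Then $\Gamma(c)=N/n$.*

For small sampling fractions one standard error is enough, and nothing less will do.

**THEOREM 1.2.** *There is an absolute constant $p_0>0$ such that, for $2\le N\le p_0n$, the identity $\Gamma(c)=N/n$ holds if and only if $c\ge1$.*

For large sampling fractions the interval has to be wider.

**THEOREM 1.3.** *Assume that $p>1/2$ and $c\ge\max\{4,\ q^{-1}-2+8q\}$. Then $\Gamma(c)=N/n$. Conversely, if $N/n\to1-q_*$ as $n\to\infty$, where $0<q_*<1/2$, and if $0<c<q_*^{-1}-2$ is fixed, then $\Gamma(c)<N/n$ for all large $n$.*

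For $q\le1/4$ the maximum in Theorem 1.3 equals its second term, so the sufficient and the asymptotically necessary values of $c$ differ by $8q$. The cruder bound $\Gamma(c)\ge p(1-O(c^{-2}))$ follows at once from second moments. The point of the theorems is that nothing is lost at a finite, and often small, value of $c$.

Let $t_\nu$ denote the $0.975$ quantile of Student's distribution with $\nu$ degrees of freedom.

**COROLLARY 1.4.** *If $2\le N\le 0.45\,n$, then the nominal 95% interval $\overline X\pm t_{N-1}s\sqrt{q/N}$ has confidence coefficient exactly $N/n$. No nonrandomized bounded confidence set has a larger one.*

The negative statements of Theorems 1.2 and 1.3 come from two examples. In both, $\mu=0$. With $S=X_1+\dots+X_N$, the interval covers $0$ if and only if $|S|\le c\sqrt N s$.

**EXAMPLE 1.** Let $c<1$. Take $x_1=1$, $x_2=-1+\varepsilon$ and $x_i=-\varepsilon/(n-2)$ for $i\ge3$. A sample that omits both of the first two units has $s=0$ and $S\ne0$. If it contains exactly one of them, then $|S|\to1$ and $Ns^2\to1$ as $\varepsilon\downarrow0$. Therefore $\Gamma(c)\le N(N-1)/(n(n-1))<p$.

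**EXAMPLE 2.** Let $N/n\to p_*=1-q_*$ and $0<c<q_*^{-1}-2=p_*^2/q_*-q_*$. Choose $0<B<p_*/q_*$ with $p_*B-q_*>c$, and then an integer $\ell$ with $p_*-q_*B>cB/\sqrt\ell$. Let $x_1=1$, let $\ell$ further values equal $B/\ell$, and let the other values equal $-(1+B)/(n-\ell-1)$. If a sample contains the first unit $\iota\in\{0,1\}$ times and $j$ of the next $\ell$ units, then

$$S\to\iota+jB/\ell-p_*(1+B),\qquad Ns^2\to\iota+jB^2/\ell^2\qquad(n\to\infty).$$

For large $n$ the interval thus misses $0$ whenever $\iota=0$, and also when $\iota=1$, $j=0$. Its coverage probability is strictly less than $N/n$.

**REMARK.** The results can be stated as counting theorems. Let $x_1+\dots+x_n=0$. If $2\le N\le p_0n$, then at least $\binom{n-1}{N-1}$ of the $N$-subsets $A$ satisfy

$$\sum_{i,j\in A,\ i<j}x_ix_j\le0 .$$

If $3\le N\le(n+1)/2$, then at least $\binom{n-1}{N-1}$ of them satisfy $(\sum_Ax_i)^2\le2\sum_Ax_i^2$. The population $(n-1,-1,\dots,-1)$ gives equality in both statements.

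The constant $p_0$ produced by the proof is very small. We do not determine the exact threshold for $c$ when $p>p_0$. The examples suggest the value $\max\{1,q^{-1}-2\}$ for large populations.

For i.i.d. observations the confidence coefficient of a bounded interval for the mean is zero [Bahadur and Savage (1956)], and (1.1) is the finite population form of their argument. The bounds of Bloznelis (1999) and the large deviation results of Hu, Robinson and Wang (2007) depend on moments of the population. The case $N=n-1$ is the setting of the inequality of Saw, Yang and Mo (1984).

The closest work known to us is that of Chen, Kiesel and Woody (2026) on two-arm randomized experiments. For balanced allocation they prove that the 95% Wald interval has asymptotic coverage at least about $0.42$, and they show that one dominant unit can bring it down to $1/2$. When all control outcomes vanish, their unadjusted interval is ours with $n=2N$ and $c=1.96$. In this special case Theorem 1.1 gives the exact value $1/2$ for every $N\ge4$. We do not treat the general two-arm problem.

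The Remark is a quadratic counterpart of the Manickam–Miklós–Singhi problem, which asks for $\binom{n-1}{N-1}$ subsets with nonnegative sum when $n\ge4N$ [Manickam and Singhi (1988)]. Pokrovskiy (2015) proved that statement for $n\ge10^{46}N$, and Fan and Chen (2026) give a proof of the full conjecture. These results control the sign of a sum and not its size, and we do not use them. Averaging over disjoint subsets, and the spectrum of the Kneser graph, are familiar tools there; see also Chowdhury, Sarkis and Shahriari (2014). For random signs, the analogous small ball inequality is Tomaszewski's conjecture, proved by Keller and Klein (2022).

## 2. Proofs

We first state a result on self-normalized sums, Theorem 2.1, and deduce the results of Section 1 from it. Then we collect five lemmas and prove Theorem 2.1. The lemmas are proved in Section 3.

From now on $\mu=0$. Put $V^2=X_1^2+\dots+X_N^2$. As in Efron (1969), the identity $(N-1)s^2=V^2-S^2/N$ shows that the interval covers $0$ if and only if

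$$S^2\le kV^2,\qquad\text{where}\quad k=\frac{Nc^2}{N-1+c^2}. \tag{2.1}$$

Note that $k<N$, that $k$ increases with $c$, and that $k=1$ for $c=1$. Moreover,

$$N-k=k(N-1)/c^2. \tag{2.2}$$

**THEOREM 2.1.** *Let $c\ge1$ and $\Pi=\mathbf P\{S^2\le kV^2\}$. Then $\Pi\ge p$ in each of the following cases:*

(i) *$N=2$ or $N=n-1$;*

(ii) *$n\ge2N-1$ and $k\ge2$;*

(iii) *$N+2\le n\le2N-2$ and $c\ge\max\{4,\ q^{-1}-2+8q\}$;*

(iv) *$p\le p_0$, where $p_0>0$ is an absolute constant.*

PROOF OF THEOREMS 1.1–1.3. The upper bound is (1.1). The assumption on $c$ in Theorem 1.1 means that $k\ge2$, so (ii) applies. Theorem 1.2 follows from (iv) and Example 1. The first part of Theorem 1.3 follows from (i) if $N=n-1$, from (ii) if $n=2N-1$ and $N\ge3$, and from (iii) otherwise. Its second part is Example 2. $\square$

PROOF OF COROLLARY 1.4. For $N=2$ use (i). For $N\ge3$ we need $0.55\,t_{N-1}^2\ge2(N-1)/(N-2)$. This follows from $t_{N-1}^2>3.84$ for $N\ge20$, from $t_{18}>2.1$ for $7\le N\le19$, from $t_5>2.57$ for $4\le N\le6$, and from $t_2>4.3$ for $N=3$. The last assertion was proved with (1.1). $\square$

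We now fix the notation for the proof of Theorem 2.1. Write $y_+=\max\{y,0\}$. For a set $B$ of indices put $S(B)=\sum_Bx_i$ and $V(B)=(\sum_Bx_i^2)^{1/2}$. An $N$-set $B$ is called *positive* if $S(B)>\sqrt k\,V(B)$, *negative* if $S(B)<-\sqrt k\,V(B)$, and *good* otherwise. Since $k\ge1$ and $|x_i|\le V(B)$ for $i\in B$,

$$\text{every }(N-1)\text{-subset of a positive (negative) set has a positive (negative) sum.} \tag{2.3}$$

The zero population is trivial. Otherwise we rescale and relabel so that $x_1=\max_ix_i=1$. Let $A$ be a uniformly distributed $N$-subset of $\Omega'=\{2,\dots,n\}$. Let $R$ be obtained by deleting a uniformly chosen element of $A$, and put $W=S(R)$. Denote

$$\gamma=\mathbf P\{A\text{ is good}\},\qquad\eta=\mathbf P\{A\text{ is not negative}\},\qquad\beta=\mathbf P\{R\cup\{1\}\text{ is not good}\}.$$

Then $\Pi=p(1-\beta)+q\gamma$, so that

$$\Pi<p\quad\text{if and only if}\quad\beta>(q/p)\gamma. \tag{2.4}$$

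Thus the good samples that omit the largest unit must compensate for the bad samples that contain it. Put

$$m=\frac{N-1}{n-1},\qquad\overline m=1-m,\qquad r=\frac{N-1}{n-2},$$

$$\tau=\sum_{i\ge2}x_i^2,\qquad\tau_0=\tau-\frac1{n-1},\qquad u=\frac{N\tau_0}{n-1}.$$

Since $S(\Omega')=-1$, the number $\tau_0$ is the centered sum of squares of $x_2,\dots,x_n$. We have

$$\mathbf EW=-m,\qquad\operatorname{Var}W=\overline m\,r\tau_0,\qquad r\tau_0=m+r(\tau-1)\le u,\qquad\overline m\tau_0=(q/p)u. \tag{2.5}$$

If $\tau_0=0$, then $1+W=\overline m\in(0,1)$ and $\beta=0$. We may therefore assume that $\tau_0>0$.

The first lemma shows that in a counterexample one unit carries a large part of the sum of squares.

**LEMMA 2.1.** *Assume that $|x_i|\le1$ for all $i$ and that $\Pi<p$. If $k=2$ and $n\ge2N-1$, then $\tau<1$. If $k\ge3$, then $\tau<2$.*

**LEMMA 2.2.** *We have*

$$\frac qp\,\gamma\ge\frac{\overline m}k\Bigl(k-1+r-\frac{N-k}{(n-1)\tau_0}\Bigr). \tag{2.6}$$

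Both $\beta$ and $\gamma$ can be exponentially small, and (2.6) is then of no use. The next lemma bounds the upper tail of $W$ by a multiple of $\gamma$, however small $\gamma$ is.

**LEMMA 2.3.** *Let $\omega(y)=(1-\overline m/k)y_+^2+my_+$. Then*

$$\mathbf EW_+^2\le\tau\eta,\qquad\mathbf E\,\omega(W)\le\overline m\tau_0\gamma. \tag{2.7}$$

The last two lemmas are needed only in case (iv). They concern samples of size $N\ge2$ from an arbitrary population of size at least $2N$, whose mean need not be zero. Lemma 2.4 says that Student's statistic cannot put much mass on both sides of $[-1,1]$ without putting comparable mass inside.

**LEMMA 2.4.** *For every such population,*

$$\min\bigl\{\mathbf P\{S>V\},\ \mathbf P\{S<-V\}\bigr\}\le2400\,\mathbf P\{|S|\le V\}.$$

**LEMMA 2.5.** *If such a population has a nonnegative mean and lies in $[-L,L]$, where $L>0$, then*

$$\mathbf P\{S\ge0\}\ge\frac1{80}\min\Bigl\{1,\ \max\Bigl\{\frac{\mathbf ES}L,\ \frac{\operatorname{Var}S}{L^2}\Bigr\}\Bigr\}.$$

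PROOF OF THEOREM 2.1. In case (i) it suffices to take $k=1$. For $N=2$, a pair is good if $x_ix_j\le0$. If $\ell$ values are positive, there are at least $\ell(n-\ell)\ge n-1$ such pairs. For $N=n-1$, the set that omits $i$ fails to be good only if $x_i^2>\sum_{j\ne i}x_j^2$, and this happens for at most one $i$.

In the other cases we assume that $\Pi<p$ and derive a contradiction.

We begin by turning the lower tail of $W$ into an upper tail. Given $R$, choose an $(N-1)$-subset $R'$ of $\Omega'$ uniformly among those disjoint from $R$ if $m\le1/2$, and uniformly among those containing $\Omega'\setminus R$ if $m>1/2$. Then $W'=S(R')$ has the same distribution as $W$, and

$$\mathbf E(W'\mid R)=\begin{cases}(m/\overline m)(-1-W),&m\le1/2,\\[2pt] -1-(\overline m/m)W,&m>1/2.\end{cases} \tag{2.8}$$

Let $k>1$. If $R\cup\{1\}$ is positive, then $W>b_+:=\sqrt k-1$, because $V(R\cup\{1\})\ge1$. Suppose that $b_->0$ is a number such that $\mathbf E(W'\mid R)>b_-$ whenever $R\cup\{1\}$ is negative. The function $\omega$ is convex and nondecreasing. By the inequalities of Markov and Jensen,

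$$\beta\le\Bigl(\frac1{\omega(b_+)}+\frac1{\omega(b_-)}\Bigr)\mathbf E\,\omega(W).$$

Together with (2.4), (2.5) and (2.7), this gives

$$\frac u{\omega(b_+)}+\frac u{\omega(b_-)}>1. \tag{2.9}$$

In cases (ii) and (iii) we show that $u$ is too small for (2.9) to hold. In these two cases we change all signs, if necessary, before normalizing, so that $|x_i|\le1$ for all $i$.

*Case* (ii). It suffices to take $k=2$. Here $m\le1/2$. Write $b=\sqrt2-1$, so that $b^2+2b=1$, and put $a=b+m$ and $v=\min\{u,m\}$.

Lemma 2.1 gives $\tau<1$. By (2.5), the centered variable $Z=W+m$ has variance at most $\overline mv$. If $R\cup\{1\}$ is not good, then $|\overline m+Z|>\sqrt2$. This means that $Z>a$ or $Z<-a-2\overline m$. Put $d=\overline mv/a$. Since $d\le\overline m$, both alternatives imply $|Z+d|>a+d$. Hence

$$\beta\le\frac{\overline mv+d^2}{(a+d)^2}=\frac{\overline mv}{a^2+\overline mv}.$$

On the other hand, $r\ge m$ and

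$$\frac{N-2}{(n-1)\tau_0}=\frac{N(N-2)}{(n-1)^2u}\le\frac{m^2}v .$$

So (2.6) gives $(q/p)\gamma\ge\overline m(1+m-m^2/v)/2$. By (2.4) we obtain $h(v)<0$, where

$$h(y)=\bigl((1+m)y-m^2\bigr)(a^2+\overline my)-2y^2 .$$

The quadratic $h$ is concave, and $h(m)=b^2m\overline m>0$. Let $y_0=9m^2/8<m$. We have

$$(1+m)y_0-m^2=\frac{m^2(1+9m)}8\ge\frac{11m^3}8,\qquad a^2+\overline my_0\ge b^2+2bm+\frac{25}{16}m^2\ge\frac92\,bm .$$

Therefore $h(y_0)\ge(99b/16-81/32)m^4>0$, and $h$ is positive on $[y_0,m]$. It follows that $v<y_0$, that is,

$$u<9m^2/8. \tag{2.10}$$

If $R\cup\{1\}$ is negative, then $1+W<-\sqrt2$. By (2.8) we may take $b_-=\sqrt2\,m/\overline m$. For $y\ge0$ we have $\omega(y)=(1+m)y^2/2+my$. Since $b_+=b$,

$$\frac{m^2}{\omega(b_+)}+\frac{m^2}{\omega(b_-)}=\frac{2m^2}{b^2+m}+\frac{(1-m)^2}{1+m+\sqrt2(1-m)} .$$

Each term on the right is the square of an affine function divided by a positive affine function, and so is convex in $m\in[0,1/2]$. The sum is less than $0.42$ at $m=0$ and less than $0.86$ at $m=1/2$. It is thus less than $8/9$ throughout, and (2.10) contradicts (2.9).

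*Case* (iii). Here $m>1/2$, $N\ge4$ and $k\ge64/19>3$. Lemma 2.1 gives $\tau<2$. By Chebyshev's inequality and (2.5),

$$\beta\le\frac{\mathbf E(1+W)^2}k=\frac{\overline m\,(1+r(\tau-1))}k\le\frac{\overline m(1+r)}k .$$

Comparing this with (2.6) by means of (2.4), and using (2.2), we get

$$u\le\tau_0<\frac{N-k}{(n-1)(k-2)}=\frac{km}{(k-2)c^2}\le\frac{3m}{c^2}. \tag{2.11}$$

For $y\ge0$ we have $\omega(y)\ge m(y^2+y)$. As $b_+\ge\sqrt3-1$ and $c\ge4$,

$$\frac u{\omega(b_+)}\le\frac3{16(3-\sqrt3)}<\frac5{32}.$$

Suppose that the sample $R\cup\{1\}$ is negative. Then $\overline X<0$ and $-S>c\sqrt Ns$. The sample contains the value $1$, and the deviations of its other $N-1$ values from $\overline X$ add up to $\overline X-1$. Hence

$$Ns^2\ge\sum_i(X_i-\overline X)^2\cdot\frac N{N-1}\ge\Bigl(\frac N{N-1}\Bigr)^2(1-\overline X)^2\ge1 ,$$

and so $1+W<-c$. By (2.8) we may take $b_-=(\overline m(c+2)-1)/m$. Since $\overline m\ge q$ and $c+2\ge q^{-1}+8q$, we have $\omega(b_-)\ge mb_-\ge8q^2$. Also $c\ge2(c+2)/3\ge2/(3q)$, so (2.11) gives $u\le27q^2/4$. Thus $u/\omega(b_-)\le27/32$, and again (2.9) fails.

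*Case* (iv). It suffices to take $k=1$. Put $K=2401$. We decrease $p_0$ finitely many times below, each time by an amount that depends only on absolute constants. Note that $n\ge2/p_0$.

Apply Lemma 2.4 to the whole population. Since $\Pi<p$, we may choose the signs, before normalizing, so that

$$\mathbf P\{S\ge0\}\le\mathbf P\{S\ge-V\}\le Kp. \tag{2.12}$$

The largest value is $x_1=1$, but $M=\max_i|x_i|$ may now exceed $1$.

First we show that $\tau$ is bounded by an absolute constant. We have $\operatorname{Var}S\ge(p/2)\sum_ix_i^2$. For $80Kp<1$, Lemma 2.5 and (2.12) yield

$$\sum_ix_i^2\le160KM^2. \tag{2.13}$$

Put $\varepsilon=1/(320K)$, and suppose that $\varepsilon M>1$. The set $B=\{i:x_i<-\varepsilon M\}$ contains a unit with value $-M$, and $|B|\le160K/\varepsilon^2$ by (2.13). For small $p_0$ we have $n-|B|\ge2N$, and the sample avoids $B$ with probability at least $1-p|B|\ge1/2$. The values outside $B$ lie in $[-\varepsilon M,\varepsilon M]$ and have sum at least $M$. So the sum of a sample drawn from them has expectation at least $pM$. For $p\le\varepsilon$, Lemma 2.5 gives

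$$\mathbf P\{S\ge0\}\ge\frac12\cdot\frac1{80}\cdot\frac p\varepsilon=2Kp ,$$

contrary to (2.12). Hence $M\le1/\varepsilon$ and $\tau\le160K/\varepsilon^2$.

Next we compare $\beta$ with $\gamma$. By (2.12), $\eta\le Kp/q\le1/2$. Thus $A$ is at least as likely to be negative as to be positive. Lemma 2.4, applied to the population $x_2,\dots,x_n$, gives

$$\eta\le K\gamma. \tag{2.14}$$

Since $V(R\cup\{1\})\ge1$, we have $\beta\le\mathbf P\{W>0\}+\mathbf P\{W<-2\}$. By (2.3), $\mathbf P\{W>0\}\le\eta$.

To bound the other term, put $\lambda=m/\overline m=(N-1)/(n-N)$ and $H=\mathbf E(W'_+\mid R)$. By (2.8), $H>\lambda$ on $\{W<-2\}$. The pair $(R,R')$ is a uniformly distributed directed edge of the Kneser graph on the $(N-1)$-subsets of $\Omega'$. For $\nu>2j$, the Kneser graph on the $j$-subsets of a $\nu$-set has eigenvalues $(-1)^i\binom{\nu-j-i}{j-i}$, $0\le i\le j$, and the one with $i=0$ is simple [Lovász (1979)]. So its averaging operator has norm $j/(\nu-j)$ on functions of mean zero. In our case this number is $\lambda$. By (2.7) and the Cauchy–Schwarz inequality,

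$$\operatorname{Var}H\le\lambda^2\,\mathbf EW_+^2\le\lambda^2\tau\eta,\qquad\mathbf EH=\mathbf EW_+\le\sqrt\tau\,\eta .$$

If $\mathbf EH\le\lambda/2$, then Chebyshev's inequality for $H$ gives $\mathbf P\{W<-2\}\le4\tau\eta$. If $\mathbf EH>\lambda/2$, then $\lambda<2\sqrt\tau\,\eta$, and Chebyshev's inequality for $W$ gives

$$\mathbf P\{W<-2\}\le\operatorname{Var}W\le r\tau\le\lambda\tau\le2\tau^{3/2}\eta .$$

In both cases (2.14) yields $\beta\le K(1+4\tau+2\tau^{3/2})\gamma$. The coefficient of $\gamma$ is bounded by an absolute constant, so it is at most $q/p$ for small $p_0$. This contradicts (2.4) and completes the proof. $\square$

## 3. Auxiliary inequalities

PROOF OF LEMMA 2.1. Rescale the population so that $\sum_ix_i^2=1$. Then $\rho:=\sum_ix_i^4\le\max_ix_i^2=1/(1+\tau)$. Let $\pi_j$ be the probability that $j$ given units all belong to the sample. Thus $\pi_1=p$ and $\pi_2=pm$.

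Since $\sum_ix_i=0$, the following identities hold for sums over distinct indices:

$$\sum x_ix_j=-1,\qquad\sum x_i^2x_j^2=1-\rho,\qquad\sum x_i^3x_j=-\rho,$$

$$\sum x_i^2x_jx_l=2\rho-1,\qquad\sum x_ix_jx_lx_h=-3(2\rho-1).$$

Put $Q=S^2-V^2$ and $D=kV^2-S^2$. We obtain $\mathbf ED=p(k-\overline m)$ and $\mathbf EV^4=p(m+\overline m\rho)$, and also

$$\mathbf EV^2Q=-2\pi_2\rho+\pi_3(2\rho-1),\qquad\mathbf EQ^2=2\pi_2(1-\rho)+(4\pi_3-3\pi_4)(2\rho-1).$$

Let $k=2$ and $n\ge2N-1$, and suppose that $\tau\ge1$. Then $\rho\le1/2$, $m\le1/2$ and $\pi_4\le\pi_3/2$. Since $D=V^2-Q$,

$$\mathbf ED^2=\pi_1\rho+\pi_2(3+\rho)+(2\pi_3-3\pi_4)(2\rho-1)\le p\,\frac{1+7m}2\le p(1+m)^2 .$$

The last step uses $(1+m)^2-(1+7m)/2=(1-m)(1/2-m)\ge0$. As $\mathbf ED=p(1+m)$, the Cauchy–Schwarz inequality gives $\Pi=\mathbf P\{D\ge0\}\ge(\mathbf ED)^2/\mathbf ED^2\ge p$, a contradiction.

Let $k\ge3$, and suppose that $\tau\ge2$. Then $\rho\le1/3$ and $\mathbf EV^4\le p(1-2\overline m/3)\le p(1-\overline m/k)^2$. Therefore

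$$p(k-\overline m)=\mathbf ED\le k\,\mathbf EV^2\mathbb I_{D\ge0}\le(k-\overline m)\sqrt{p\,\Pi},$$

and again $\Pi\ge p$. $\square$

For $A\subset\Omega'$ with $|A|=N$, write

$$\overline x_A=S(A)/N,\qquad\Delta(A)=\sum_{i\in A}(x_i-\overline x_A)^2=V(A)^2-S(A)^2/N .$$

The centered sum of squares of a subset is at most that of the whole set, so $\Delta(A)\le\tau_0$.

PROOF OF LEMMA 2.2. Put $D(A)=kV(A)^2-S(A)^2$. Since $k<N$, we have $D(A)\le k\Delta(A)\le k\tau_0$. Also $D(A)<0$ unless $A$ is good. Hence $\mathbf ED(A)\le k\tau_0\gamma$. The sum of $x_ix_j$ over distinct $i,j\in\Omega'$ equals $1-\tau$. Using (2.5), we find

$$\mathbf ED(A)=\frac N{n-1}\bigl((k-1)\tau+r(\tau-1)\bigr)=\frac N{n-1}\Bigl((k-1+r)\tau_0-\frac{N-k}{n-1}\Bigr).$$

Multiplication by $q/(pk\tau_0)$ gives (2.6). $\square$

PROOF OF LEMMA 2.3. Let $X$ be the value of the element deleted from $A$. Given $R$, this element is uniformly distributed on $\Omega'\setminus R$. That set has $n-N$ elements and sum $-1-W$. Therefore

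$$N\,\mathbf E(X-\overline x_A\mid R)=\mathbf E\bigl((N-1)X-W\mid R\bigr)=-(W+m)/\overline m .$$

Multiplying by $W_+$ and taking expectations, we get

$$\mathbf E(W_+^2+mW_+)=\overline m\,\mathbf E\,T(A),\qquad T(A)=-\sum_{i\in A}(x_i-\overline x_A)\bigl(S(A)-x_i\bigr)_+ . \tag{3.1}$$

The deviations $x_i-\overline x_A$ add up to zero, and $y\mapsto y_+$ is $1$-Lipschitz. So

$$T(A)=\sum_{i\in A}(x_i-\overline x_A)\Bigl[\bigl(S(A)-\overline x_A\bigr)_+-\bigl(S(A)-x_i\bigr)_+\Bigr]\le\Delta(A)\le\tau_0 .$$

By (2.3), $T(A)=0$ if $A$ is negative. This proves the first inequality of (2.7).

If $A$ is positive, then $\Delta(A)\le(N-k)V(A)^2/N$. By (2.3) we also have

$$\mathbf E(W_+^2\mid A)=\frac{(N-2)S(A)^2+V(A)^2}N\ge\frac{(N-2)k+1}N\,V(A)^2 .$$

Since $(N-2)k+1-k(N-k)=(k-1)^2\ge0$, it follows that $T(A)\le k^{-1}\mathbf E(W_+^2\mid A)$ for positive $A$. Hence $\mathbf E\,T(A)\le\tau_0\gamma+k^{-1}\mathbf EW_+^2$. Substitution in (3.1) gives the second inequality of (2.7). $\square$

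PROOF OF LEMMA 2.4. In this proof $x_1,\dots,x_n$ is an arbitrary population with $n\ge2N$, and $k=1$. The set $A$ is a uniformly distributed $N$-subset of $\{1,\dots,n\}$, and $R$ is obtained from $A$ by deleting a random element. Property (2.3) remains valid.

Let $\mathcal P$ and $\mathcal G$ be the families of positive and of good sets. Let $P_+$, $P_0$ and $P_-$ be the probabilities that $A$ is positive, good and negative. By symmetry we assume $P_+\le P_-$. We may also assume $P_-\ge1/3$, since otherwise $P_0>1/3$ and there is nothing to prove.

We use the finite population form of the jackknife inequality of Efron and Stein (1981). For a function $g$ on $(N-1)$-sets,

$$\operatorname{Var}g(R)\le\mathbf EJ(A),\qquad J(A)=\min_y\sum_{i\in A}\bigl(g(A\setminus\{i\})-y\bigr)^2. \tag{3.2}$$

To verify it, put $j=N-1$ and let $R_1,R_2$ be two distinct random $j$-subsets of $A$. Then $\mathbf EJ(A)=(j/2)\,\mathbf E(g(R_1)-g(R_2))^2$. The pair $(R_1,R_2)$ is a uniformly distributed directed edge of the Johnson graph. This graph has degree $j(n-j)$ and second largest eigenvalue $j(n-j)-n$ [Brouwer and Haemers (2012)]. Hence $\mathbf E(g(R_1)-g(R_2))^2\ge2n(j(n-j))^{-1}\operatorname{Var}g(R)$, and (3.2) follows.

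Suppose that $g$ vanishes on sets with nonpositive sum. By (2.3), $\mathbf P\{g(R)\ne0\}\le2/3$. Therefore $(\mathbf Eg(R))^2\le(2/3)\mathbf Eg(R)^2$, and

$$\mathbf Eg(R)^2\le3\,\mathbf EJ(A). \tag{3.3}$$

If $N<120$, take $g(R)=\mathbb I_{S(R)>0}$. Then $J\le N/4$ on good sets and $J=0$ on the others. So (3.3) gives $P_+\le90P_0$.

Let $N\ge120$. Take $g(R)=\psi(S(R)/V(R))$, where $\psi(y)=\min\{1,3y_+\}$, and $g(R)=0$ if $V(R)=0$. Call an $(N-1)$-set $R$ *critical* if $0<S(R)<V(R)/3$. If $R$ is critical and $R\cup\{i\}$ is positive, then $2x_iS(R)>V(R)^2-S(R)^2$. Consequently

$$x_i>\tfrac43V(R)\ge\max_{l\in R}|x_l|. \tag{3.4}$$

So a positive set has at most one critical subset, and $g=1$ on its other $(N-1)$-subsets. In particular, $\mathbf Eg(R)^2\ge P_+/2$. Let $\mathcal E$ be the family of positive sets that have a critical subset. Then $J\le1$ on $\mathcal E$, while $J=0$ on the other positive sets and on negative sets.

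Now let $A$ be good. If $V(A)=0$, then $J(A)=0$. Otherwise, every $i\in A$ except one of largest modulus satisfies $V(A\setminus\{i\})\ge V(A)/\sqrt2$. For such $i$, using $|S(A)|\le V(A)$ and $0\le V(A)-V(A\setminus\{i\})\le|x_i|$, we get

$$\Bigl|\frac{S(A\setminus\{i\})}{V(A\setminus\{i\})}-\frac{S(A)}{V(A)}\Bigr|\le\frac{2|x_i|}{V(A\setminus\{i\})}\le\frac{2\sqrt2\,|x_i|}{V(A)} .$$

The choice $y=\psi(S(A)/V(A))$ in (3.2) gives $J(A)\le1+9\cdot8=73$. Thus (3.3) yields

$$P_+/6\le73P_0+\mathbf P\{A\in\mathcal E\}. \tag{3.5}$$

It remains to count $\mathcal E$. For a critical set $R$, let $h(R)$ be the number of $i\notin R$ for which $R\cup\{i\}$ is positive. By (2.3), the other one-point extensions of $R$ are good. We have $|\mathcal E|=\sum_Rh(R)=\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the critical sets with $h(R)\le30n/N$ and $\Sigma_2$ the rest.

A set counted in $\Sigma_1$ has $h(R)\le n/4$, and so has at least $n/4$ good extensions. Each good set has $N$ subsets of size $N-1$. Hence there are at most $4N|\mathcal G|/n$ such sets $R$, and

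$$\Sigma_1\le120\,|\mathcal G| .$$

For a set $R$ counted in $\Sigma_2$, choose $l\in R$ and distinct $i,j\notin R$ such that $R\cup\{i\}$ and $R\cup\{j\}$ are positive. Since $h(R)>30n/N\ge60$ and $N\ge120$, the number of choices is $h(R)(h(R)-1)(N-1)\ge24n\,h(R)$. Form the $N$-set

$$A'=(R\setminus\{l\})\cup\{i,j\}.$$

The set $A'\setminus\{j\}$ is contained in the positive set $R\cup\{i\}$. By (2.3) its sum is positive, and so $A'$ is not negative. By (3.4), $x_i$ and $x_j$ are strictly larger than all other values in $A'$. Therefore $A'$ and $l$ determine $R$ and $\{i,j\}$, and each $A'$ arises at most $2n$ times. It follows that

$$\Sigma_2\le(|\mathcal P|+|\mathcal G|)/12 .$$

Now (3.5) gives $P_+/6\le193P_0+(P_++P_0)/12$, that is, $P_+\le2317P_0$. $\square$

PROOF OF LEMMA 2.5. Put $a=\mathbf ES\ge0$, $v=\operatorname{Var}S$ and $Z=S-a$. We may assume $v>0$. Since the population has at least $2N$ units, its variance $\sigma^2$ satisfies $N\sigma^2\le2v$. By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of the sample sum does not decrease when the sample is drawn with replacement. The centered values are bounded by $2L$, so

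$$\mathbf EZ^4\le4L^2N\sigma^2+3N^2\sigma^4\le8L^2v+12v^2 .$$

Hölder's inequality gives $v^3\le(\mathbf E|Z|)^2\,\mathbf EZ^4$. Moreover, $(\mathbf E|Z|)^2=4(\mathbf EZ_+)^2\le4v\,\mathbf P\{Z>0\}$. Hence

$$\mathbf P\{S\ge0\}\ge\mathbf P\{Z>0\}\ge\frac v{32L^2+48v}\ge\frac1{80}\min\Bigl\{1,\frac v{L^2}\Bigr\}.$$

This proves the lemma if $v\ge aL$. If $v<aL$, then Cantelli's inequality gives

$$\mathbf P\{S\ge0\}\ge\frac{a^2}{a^2+v}\ge\frac a{a+L}\ge\frac12\min\Bigl\{1,\frac aL\Bigr\}.\qquad\square$$
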